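\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,parskip,enumitem,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{mainthm}{Theorem 1}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Lower Bound for Model Reconstruction from Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Milli, Schmidt, Dragan and Hardt reconstruct a two-layer ReLU network with $h$ linearly independent rows from $O(h\log h)$ gradient queries, running one binary search per unit. We prove that the logarithm cannot be removed for networks whose rows are separated by inverse-polynomial angles. If the rows are at least an angle $\theta$ apart, the optimal number of queries is
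\[
\lfloor h/2\rfloor\,\max\Big\{0,\ \log_2\frac1{h\theta}\Big\}\ \pm\ O(h\log\log h).
\]
The lower bound comes from networks that force $\lfloor h/2\rfloor$ binary searches to be paid for separately, although linear independence lets a single input steer every unit at once. Up to a constant factor, it persists for approximate reconstruction and for weights of polynomial bit length. A new algorithm matches the leading constant.
\end{abstract}

\section{Introduction}
A service that explains its predictions with saliency maps hands out gradients of its model. Its operator may want to know how many explanations can be released before the model can be copied. An attack bounds this number from above. A guarantee requires a lower bound that holds against every attack.

Milli et al.~\cite{milli} introduced learning from input gradient queries to study this threat. They recover a two-layer ReLU network with $h$ linearly independent rows by locating its $h$ hyperplanes along a random line. Their bound is stated as $O(h\log h)$. If one tracks the smallest angle $\theta$ between rows, their proof gives $O(h\log(h/\theta))$, so the stated bound covers every $\theta\ge h^{-O(1)}$. For the converse they count parameters, which gives $\Omega(h)$.

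There is a good reason to expect that counting gives the right answer. A gradient records the state of every unit, and linear independence means that some input sets the $h$ preactivations to any values we like. It therefore seems that the $h$ searches could share their queries. We show that in the worst case they cannot.

\subsection{Our contributions}
All logarithms are base two, and $\log_+z=\max\{0,\log z\}$.

\begin{thm}[informal]\label{thm:main}
Reconstructing a network with $h$ linearly independent rows at pairwise angles at least $\theta$ takes $\lfloor h/2\rfloor\log_+\frac1{h\theta}\pm O(h\log\log h)$ gradient queries.
\end{thm}

For $\theta=h^{-\gamma}$ with fixed $\gamma\ge0$, the number of queries is thus
\[
\Big(\frac{\max\{0,\gamma-1\}}2+o(1)\Big)\,h\log h.
\]
The bound of~\cite{milli} has the optimal order exactly when $\gamma>1$.

\textbf{Lower bound.} We build a network from pairs of units that nearly cancel. Each pair hides a thin wedge that has to be found by binary search. The rows are made independent by random perturbations at widely separated scales. A query can be tuned to only one scale, which prevents the learner from using the perturbations to search in parallel. To our knowledge, this is the first lower bound for this problem that is superlinear in $h$ at inverse-polynomial separation. It applies to adaptive randomized algorithms with unlimited computation. A variant applies to algorithms that only achieve small gradient-matching loss, the objective used in the experiments of~\cite{milli}.

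\textbf{A matching algorithm.} Cancellation is the only source of the leading term. If $k$ output weights have the less common sign, we reconstruct the network with $k\log_+\frac1{k\theta}+O(h\log\log h)$ queries, and the lower bound has the same leading term for every $k$. The analysis rests on an anti-concentration inequality for Gaussian vectors with arbitrary correlations.

\textbf{Conclusion.} Two questions remain. When $\theta\ge1/h$, our upper bound exceeds the parameter count by a factor of order $\log\log h$, and we do not determine whether this is necessary. Also, our hard networks have exponentially large condition numbers. This is allowed in~\cite{milli}, but it would be interesting to know whether polynomially conditioned networks are easier.

\section{Problem statement: the query complexity of reconstruction}
Let $d\ge h\ge4$, $1\le k\le h/2$ and $0<\theta\le\pi/2$. The class $\F(h,k,\theta)$ consists of the functions
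\[
f(x)=\sum_{i=1}^h w_i\relu(\ip{A_i}{x}),\qquad x\in\R^d,
\]
that satisfy three assumptions:
\begin{enumerate}[noitemsep]
\item The rows $A_i$ are linearly independent unit vectors.
\item $|\ip{A_i}{A_j}|\le\cos\theta$ for all $i\ne j$.
\item The weights $w_i$ are nonzero, and their less common sign occurs at most $k$ times.
\end{enumerate}
Taking $k=\lfloor h/2\rfloor$ gives the class of~\cite{milli}, with their parameter $c$ equal to $1-\cos\theta$. We use unnormalized rows when convenient, since their lengths can be moved into $w$.

A query at $x$ returns the exact values of $f(x)$ and $\nabla f(x)$, with any fixed convention for $\relu'(0)$. Note that $f(x)=\ip{\nabla f(x)}{x}$. Let $Q(h,k,\theta)$ be the least $T$ such that some randomized algorithm makes at most $T$ queries and recovers every $f\in\F(h,k,\theta)$ with probability at least $2/3$.

\begin{mainthm}
For every $d\ge h$, with an absolute implied constant,
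\[
k\log_+\frac1{k\theta}-9k\ \le\ Q(h,k,\theta)\ \le\ k\log_+\frac1{k\theta}+O(h\log\log h).
\]
\end{mainthm}

Section~\ref{sec:lower} proves the first inequality and Section~\ref{sec:algo} proves the second.

\section{Lower bound}\label{sec:lower}
We start with the idea. In the plane, consider the pair
\[
\relu((t+\Delta)x_1+x_2)-\relu(tx_1+x_2).
\]
Outside a thin wedge its gradient is $(0,0)$ or $(\Delta,0)$. A query that misses the wedge therefore reveals only a comparison between $t$ and $-x_2/x_1$. If $k$ pairs have their values of $t$ in disjoint ranges, each comparison helps with only one of them.

Planar rows are linearly dependent, so we must perturb them in further coordinates $y$. This gives the learner a way to shift each pair's comparison separately. To prevent it, we give each pair a secret perturbation at a scale of its own. Whatever $y$ is queried, the large perturbations overwhelm the comparison and the small ones barely move it.

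The proof has three steps. We construct the networks, show that a query advances only one search, and count the possible transcripts.

\subsection{Step one: constructing the networks}\label{sec:construct}
Assume $k\theta\le1/200$. For integers $M>k$ and $R\ge1$ to be chosen later, set
\[
N=\Big\lfloor\frac1{4k\theta}\Big\rfloor-2,\qquad
\Delta=\frac1{k(N+2)},\qquad
B=\frac{16kM}{\Delta},\qquad
\eta=B^{-(k+1)R-1}.
\]
Then $N\ge1/(8k\theta)$ and $\Delta\ge4\theta$. For $j\in[k]$ and $0\le i\le N$, let $t_{j,i}=((j-1)(N+2)+i)\Delta$. The ranges $J_j=[t_{j,0},t_{j,N}]$ lie in $[0,1]$ and are at least $2\Delta$ apart.

We work in $\R^{2k}$ and write $x=(x_1,x_2,y)$ with $y\in\R^{2k-2}$. Let $e_1,e_2,\dots$ be the standard basis of $\R^{2k-2}$, and let $e_0=0$. For each $j\in[k]$ draw, independently and uniformly,
\[
m_j\in[N],\qquad g_j\in[M]^{2k-2},\qquad r_j\in[R].
\]
Put $\epsilon_j=B^{-jR-r_j}$. These scales are distinct powers of $B$, and $B\eta\le\epsilon_j\le B^{-2}$. Define
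\begin{gather*}
a_j^-=(t_{j,m_j-1},\,1,\,\epsilon_jg_j),\qquad
D_j=(\Delta,\,0,\,\eta e_{j-1}),\qquad
a_j^+=a_j^-+D_j,\\
f_{m,\omega}(x)=\sum_{j=1}^k\Big(\relu(\ip{a_j^+}{x})-\relu(\ip{a_j^-}{x})\Big),
\end{gather*}
where $m=(m_j)_j$ and $\omega=(g_j,r_j)_j$. The vectors $D_j$ are not random. For general $h$ and $d$, we add the known units $\relu(x_i)$ on the coordinates $2k<i\le h$. Their contribution can be subtracted from every answer, so we ignore them and all coordinates beyond the first $2k$.

\begin{lem}\label{lem:valid}
With probability at least $1-k/M$, the network belongs to $\F(h,k,\theta)$. For fixed $\omega$, different values of $m$ give different functions.
\end{lem}
\begin{proof}
The planar parts $(t,1)$ of the $2k$ rows have $t\in[0,1]$, with values of $t$ at least $\Delta$ apart. Their pairwise angles thus lie in $[\Delta/2,\pi/4]$. The $y$-part of each row has Euclidean norm at most
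\begin{equation}\label{eq:zeta}
\zeta:=2kMB^{-2}=\frac{\Delta^2}{128kM},
\end{equation}
so it turns the row by an angle of at most $\zeta$. All angles therefore lie in $[\Delta/4,\pi/2]\subseteq[\theta,\pi/2]$. Exactly $k$ output weights are negative.

The vectors $D_j$ form a basis for the coordinates $x_1,y_1,\dots,y_{k-1}$. Hence the rows are independent if and only if the $k$ vectors $(1,\epsilon_j\bar g_j)$ are, where $\bar g_j$ consists of the last $k-1$ entries of $g_j$. Their determinant is a polynomial of degree at most $k-1$ in these entries. It is not the zero polynomial, as one sees by taking $\bar g_1=0$ and letting $\bar g_2,\dots,\bar g_k$ be a basis. By the Schwartz--Zippel lemma, it vanishes with probability at most $(k-1)/M$.

Finally, the breakpoints of $\tau\mapsto f_{m,\omega}(1,-\tau,0)$ determine $m$.
\end{proof}

The secrecy of $\omega$ is essential. A learner who knew $\omega$ could use the independence just proved to give the $k$ numbers $x_2+\epsilon_j\ip{g_j}{y}$ arbitrary values. It would then find all of $m$ in $O(\log N)$ queries.

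\subsection{Step two: limiting what a query reveals}
We give the learner a stronger oracle. The \emph{state} of pair $j$ at $x$ is $+$ if both preactivations $\ip{a_j^\pm}{x}$ are positive, $-$ if both are negative, and \emph{hit} otherwise. The oracle returns the state of every pair, together with $(m_j,g_j,r_j)$ for each pair that is hit. A pair contributes $D_j$ to the gradient in state $+$ and $0$ in state $-$, so this answer determines $\nabla f(x)$ and $f(x)$. The value and gradient at $x=0$ are known in advance, so we may assume that all queries are nonzero.

Fix $\omega$ and a query $x$. We call pair $j$
\begin{itemize}[noitemsep]
\item \emph{flat} if $\epsilon_j\|y\|_\infty\le\Delta|x_1|/(4kM)$,
\item \emph{masked} if $\epsilon_j\|y\|_\infty>4|x_1|$,
\item \emph{critical} otherwise.
\end{itemize}
A masked pair \emph{resonates} if $|x_2+\epsilon_j\ip{g_j}{y}|<\epsilon_j\|y\|_\infty/2$. A pair is \emph{silent} if its state is $+$ for every value of $m_j$, or $-$ for every value of $m_j$. None of these properties depends on $m$.

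\begin{lem}\label{lem:query}
For every $\omega$ and every $x\ne0$:
\begin{enumerate}[label=(\roman*),noitemsep]
\item A masked pair that does not resonate is silent.
\item All flat pairs, with at most one exception, are silent.
\item At most one power of $B$ is a critical value for $\epsilon_j$. In particular, at most one pair is critical.
\item A flat or critical pair $j$ is hit for at most two values of $m_j$.
\end{enumerate}
\end{lem}
\begin{proof}
For a masked pair, both preactivations differ from $x_2+\epsilon_j\ip{g_j}{y}$ by at most
\[
|x_1|+\eta\|y\|_\infty<\epsilon_j\|y\|_\infty/2.
\]
This proves (i).

If $x_1=0$, no pair is critical. A flat pair then forces $y=0$, in which case every preactivation equals $x_2\ne0$. So (ii)--(iv) hold when $x_1=0$. Assume now that $x_1\ne0$, and let $\tau=-x_2/x_1$.

Each preactivation of a flat pair $j$ equals $x_1(t-\tau)$ for some $t\in J_j$, up to an error of at most $2kM\epsilon_j\|y\|_\infty\le\Delta|x_1|/2$. The pair is therefore silent unless $\tau$ is within $\Delta/2$ of $J_j$. This happens for at most one $j$, which proves (ii).

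The critical values of $\epsilon_j$, if there are any, form a half-open interval that does not depend on $j$. Its endpoints have ratio $B$, which proves (iii).

For a flat or critical pair, $\eta\|y\|_\infty\le4|x_1|/B<\Delta|x_1|$, and so $|\ip{D_j}{x}|<2\Delta|x_1|$. A hit requires $\ip{a_j^-}{x}$ to lie in the closed interval between $0$ and $-\ip{D_j}{x}$. As $m_j$ varies, $\ip{a_j^-}{x}$ runs through an arithmetic progression with step $\Delta|x_1|$. At most two terms fall in the interval, which proves (iv).
\end{proof}

Now fix a deterministic algorithm that makes at most $T$ queries. A pair is \emph{open} at a query if no earlier query has hit it. A run is \emph{$2$-good} if no open pair ever resonates. It is \emph{$1$-good} if, in addition, no open pair is ever critical. By Lemma~\ref{lem:query}, at each query of a $p$-good run, at most $p$ open pairs fail to be silent.

\begin{lem}\label{lem:good}
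A run fails to be $2$-good with probability at most $k2^T/M$. It fails to be $1$-good with probability at most $k2^T(1/M+1/R)$.
\end{lem}
\begin{proof}
Fix $j$ and condition on the parameters of all other pairs. While pair $j$ is open, the next query is a function of its earlier states, which form a string over $\{+,-\}$ of length less than $T$. Every query made while $j$ is open therefore belongs to a set of fewer than $2^T$ points that does not depend on $(m_j,g_j,r_j)$.

Fix a point of this set. Resonance requires $y\ne0$. Choose a coordinate where $|y_i|$ is largest, and condition on $r_j$ and all other entries of $g_j$. Then $x_2+\epsilon_j\ip{g_j}{y}$ is uniform on an $M$-term progression with step $\epsilon_j\|y\|_\infty$. At most one term gives resonance, so resonance has probability at most $1/M$. By Lemma~\ref{lem:query}(iii), the pair is critical with probability at most $1/R$. A union bound over points and pairs completes the proof.
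\end{proof}

\subsection{Step three: counting transcripts}
\begin{lem}\label{lem:count}
Fix $\omega$ and $p\in\{1,2\}$. As $m$ ranges over $[N]^k$, the $p$-good runs produce at most $2^{pT/2}(25N)^{k/2}$ different transcripts.
\end{lem}
\begin{proof}
Reveal each answer one pair at a time, and arrange the prefixes of the $p$-good transcripts in a tree. The answer for pair $j$ to a given query depends only on $m_j$. Thus the values of $m$ consistent with a node form a product $S_1\times\dots\times S_k$.

Call a node a \emph{probe} if the next pair to be revealed is open and not silent. Every other internal node has one child, with the same sets $S_j$. A path from the root contains at most $pT$ probes. By Lemma~\ref{lem:query}(iv), a probe partitions one set $S_j$ into a part for $+$, a part for $-$, and at most two singletons.

Let $\phi(s)=5\sqrt s-4$, so that $\phi(1)=1$. We claim that the nonempty parts $S$ of such a partition satisfy
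\[
\sum_S\phi(|S|)\le\sqrt2\,\phi(|S_j|).
\]
This is clear if there is one part. Otherwise, the two largest parts contribute at most $5\sqrt{2|S_j|}-8$ by concavity, and the rest contribute at most $2$. The claim follows because $6\ge4\sqrt2$.

By induction from the leaves, a node from which every downward path has at most $q$ probes has at most $2^{q/2}\prod_j\phi(|S_j|)$ leaves below it. Apply this at the root.
\end{proof}

\begin{thm}\label{thm:lower}
Suppose a randomized algorithm makes at most $T$ queries and recovers every $f\in\F(h,k,\theta)$ with probability at least $\beta>0$. Then
\[
T\ \ge\ k\log\frac1{200k\theta}-2\log\frac1\beta.
\]
\end{thm}
\begin{proof}
We may assume $k\theta\le1/200$, since otherwise the bound is negative. By Lemma~\ref{lem:valid} and averaging, some fixing of the algorithm's randomness recovers $f_{m,\omega}$ with probability at least $\beta(1-k/M)$. For fixed $\omega$, a transcript determines the output, and the output is correct for at most one $m$. Lemmas~\ref{lem:good} and~\ref{lem:count} with $p=1$ give
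\[
\beta\Big(1-\frac kM\Big)\le\frac{2^{T/2}(25N)^{k/2}}{N^k}+k2^T\Big(\frac1M+\frac1R\Big).
\]
Letting $M,R\to\infty$ yields $2^T\ge\beta^2(N/25)^k$. Finally, $N/25\ge1/(200k\theta)$.
\end{proof}

Taking $\beta=2/3$ proves the lower bound in Theorem~\ref{thm:main}. The limit $M,R\to\infty$ is needed only for the sharp constant. In Appendix~\ref{app:approx} we use $p=2$ to show that the order of growth depends neither on very long weights nor on exact recovery.

\begin{thm}\label{thm:approx}
Let $h=2k$. Consider the networks in $\F(h,k,\theta)$ that can be written with output weights $\pm1$ and rational rows of $O(h^2\log(1/\theta))$ bits per entry. Suppose that on each of them, with probability at least $2/3$, a $T$-query algorithm outputs a vector field $G$ satisfying
\[
\E\|G(x)-\nabla f(x)\|_2^2\le\tfrac1{100}\,\E\|\nabla f(x)\|_2^2,\qquad x\sim\mathcal N(0,I_d).
\]
Then $T\ge\frac h6\log\frac1{4000h\theta}-1$.
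\end{thm}

\section{Algorithm}\label{sec:algo}
As in~\cite{milli}, we look for changes in the gradient along a random path. We bisect an interval only when it contains units of both signs. Other intervals can be split with two queries, by intersecting the linear pieces at their two ends. We first reduce the cost to a count of dyadic intervals, and then bound that count.

\subsection{Step one: isolating the units}
Draw $u,v\sim\mathcal N(0,I_d)$ independently and let $x(\alpha)=u\cos\alpha+v\sin\alpha$. Choose $\tilde A_i\in\{A_i,-A_i\}$ with $\ip{\tilde A_i}{u}<0$. Almost surely,
\[
\ip{\tilde A_i}{x(\alpha)}=\rho_i\sin(\alpha-\alpha_i),
\]
where $\rho_i>0$ and the \emph{breakpoints} $\alpha_i\in(0,\pi)$ are distinct. For an interval $I=(\alpha,\alpha')\subseteq(0,\pi)$ whose ends are not breakpoints, define
\[
Z(I)=\nabla f(x(\alpha'))-\nabla f(x(\alpha))=\sum_{i:\,\alpha_i\in I}w_i\tilde A_i.
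\]
By linear independence, $Z(I)\ne0$ exactly when $I$ contains a breakpoint. We then call $I$ \emph{occupied}. An interval is \emph{mixed} if it contains breakpoints $\alpha_i,\alpha_j$ with $w_iw_j<0$.

The dyadic intervals of level $\ell\ge0$ divide $[0,\pi)$ into half-open pieces of length $\lambda_\ell=\pi2^{-\ell}$. The \emph{dyadic point} of $I$ is the midpoint of the smallest dyadic interval containing $I$. It lies in $I$. To \emph{cut} at $\alpha$ is to query $x(\alpha)$ and divide the interval there.

Set $\mu=(2+\sqrt{2\ln(2h)})/\sin\theta$, and let $\delta\in(0,1)$ be the allowed failure probability.

\textbf{Algorithm 1.} Draw $\xi$ uniformly from $(0,\delta/(2h^2\mu))$. Query $x(0)$ and $x(\pi)$, and call \emph{resolve} on $(0,\pi)$. Report failure if fewer than $h$ vectors are output. The procedure \emph{resolve}$(I)$ does the following.
\begin{enumerate}
\item If $|I|\le2\xi$, output $Z(I)$ and return.
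\item If $\alpha\mapsto\ip{Z(I)}{x(\alpha)}$ has a unique zero $\alpha^*$ in $I$, cut at those of $\alpha^*\pm\xi$ that lie in $I$.
\begin{enumerate}[noitemsep]
\item If the piece containing $\alpha^*$ is occupied, or at least two pieces are, call \emph{resolve} on each occupied piece and return.
\item Otherwise, replace $I$ by its occupied piece.
\end{enumerate}
\item Cut $I$ at its dyadic point. If both pieces are occupied, call \emph{resolve} on each and return. Otherwise, replace $I$ by its occupied piece and repeat this step.
\end{enumerate}
Almost surely no cut falls on a breakpoint. Indeed, each $\alpha_i$ is uniformly distributed, there are only finitely many possible $\alpha^*$ given $u$ and $v$, and $\xi$ has a density.

\begin{lem}\label{lem:algo}
Algorithm 1 makes at most $4h+X$ queries, where $X$ is the number of mixed dyadic intervals. If it outputs $h$ vectors, then $f$ can be computed with no further queries. This happens whenever the breakpoints are more than $2\xi$ apart.
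\end{lem}
\begin{proof}
Suppose $I$ is occupied and not mixed, say with positive weights. The sinusoid
\[
\ip{Z(I)}{x(\alpha)}=\sum_{i:\,\alpha_i\in I}w_i\rho_i\sin(\alpha-\alpha_i)
\]
is negative at $0$, so it has exactly one zero in $[0,\pi)$. It is nonpositive at the first breakpoint of $I$ and nonnegative at the last, so the zero $\alpha^*$ lies between them. Either the piece containing $\alpha^*$ is occupied, or the pieces on both sides are. Thus only mixed intervals reach Step~3.

Each cut in Step~3 is therefore at the midpoint of a mixed dyadic interval. No point is cut twice, so there are at most $X$ such cuts. The calls that pass Step~1 have distinct sets of breakpoints, any two of which are nested or disjoint. There are at most $2h-1$ such calls, and each makes at most two queries in Step~2. With the two initial queries, the total is at most $4h+X$.

The intervals that stop at Step~1 partition the breakpoints. If the breakpoints are more than $2\xi$ apart, there are $h$ of these intervals. Whenever there are $h$ of them, the outputs are the vectors $Z_i=w_i\tilde A_i$. We then have $w_i=-\sgn(\ip{Z_i}{u})\|Z_i\|_2$ and $\tilde A_i=Z_i/w_i$. Finally,
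\[
\nabla f(u)=-\sum_{i:\,A_i=-\tilde A_i}Z_i,
\]
so expanding $\nabla f(u)$ in the independent vectors $Z_i$ identifies each $A_i$.
\end{proof}

\subsection{Step two: counting the mixed intervals}
Each level has at most $k$ mixed intervals, so the levels down to length about $\theta$ give the leading term. The difficulty lies below that length. Breakpoints can be closer than $\theta$ by a factor polynomial in $h$, and paying $k$ for each of these levels would add $\Theta(k\log h)$. The next lemma, proved in Appendix~\ref{app:gauss}, implies that such close breakpoints rarely stay together for many levels without their cluster splitting.

\begin{lem}\label{lem:gauss}
Let $(Y_1,\dots,Y_n)$ be a centered Gaussian vector whose coordinates have standard deviations at least $\sigma>0$. For $0<r<s$,
\[
P\Big(\min_j|Y_j|\le r\ \text{ and no }|Y_j|\text{ lies in }(r,s]\Big)\le\frac{2r}s+\frac s\sigma.
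\]
\end{lem}

\begin{lem}\label{lem:mixed}
We have $X\le k\log_+\frac1{k\theta}+O(h\log\log h)+X'$, where $X'\ge0$ and $\E X'\le5h$. With probability at least $1-\delta$, the breakpoints are more than $2\xi$ apart.
\end{lem}
\begin{proof}
We measure distances on the circle $\R/\pi\mathbb Z$.

\emph{Distances from one breakpoint.} Fix $i$ and let $z=x(\alpha_i)$ and $z'=x(\alpha_i+\pi/2)$. The angle $\alpha_i$ depends only on the components of $u,v$ along $A_i$. Given these components, the projections of $z,z'$ onto $A_i^\perp$ are independent standard Gaussians. Their components along $A_i$ are $0$ and $\pm\rho_i$. Hence $z$ is a standard Gaussian in $A_i^\perp$, independent of $z'$. For $j\ne i$, put
\[
Y_j=\tan(\alpha_j-\alpha_i)=-\frac{\ip{A_j}{z}}{\ip{A_j}{z'}},\qquad\text{so that}\quad|Y_j|=\tan\dist(\alpha_i,\alpha_j).
\]
Given $z'$, the $Y_j$ are jointly Gaussian and centered. Their standard deviations are at least $\sigma=\sin\theta/\max_{j\ne i}|\ip{A_j}{z'}|$. Since $\E\rho_i\le2$, the usual bound on Gaussian maxima gives $\E[1/\sigma]\le\mu$. In particular, for $\lambda\le\pi/4$,
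\begin{equation}\label{eq:pair}
P(\dist(\alpha_i,\alpha_j)\le\lambda)\le\mu\tan\lambda\le4\mu\lambda/\pi.
\end{equation}
A union bound over pairs with $\lambda=\delta/(h^2\mu)$ proves the second assertion.

\emph{Coarse levels.} Let $b=\lceil\log\log h\rceil\ge1$ and $L=\lceil\log\mu\rceil+b+2=\log(1/\theta)+O(\log\log h)$. The number of mixed intervals at levels below $L$ is at most
\[
\sum_{\ell<L}\min\{2^\ell,k\}\le2k+k\max\{0,L-\log k\}\le k\log_+\frac1{k\theta}+O(k\log\log h).
\]

At a level $\ell\ge L$, call a breakpoint \emph{accompanied} if another breakpoint is at a distance in $(\lambda_\ell,2^b\lambda_\ell]$ from it. Call it \emph{trapped} if it is not accompanied but has another breakpoint within $\lambda_\ell$. Every mixed interval of level $\ell$ contains a breakpoint of one of these kinds.

\emph{Accompanied breakpoints.} Let $C_\ell\le h$ be the least number of closed arcs of length $\lambda_\ell$ that cover the breakpoints. Take an optimal cover, and join two arcs by an edge if they are within distance $2^b\lambda_\ell$. Let $n_\ell$ be the number of arcs that have a neighbor. Each accompanied breakpoint lies in such an arc, and an arc meets at most two dyadic intervals of level $\ell$. So at most $2n_\ell$ of these intervals contain an accompanied breakpoint.

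In each component with more than one arc, two-color a spanning tree and discard the larger color class, breaking ties arbitrarily. This discards at least $n_\ell/2$ arcs, each of which has a neighbor that is kept. Extending the kept arcs by $(2^b+1)\lambda_\ell$ on both sides gives a cover by arcs of length at most $2^{b+2}\lambda_\ell$. Hence $n_\ell\le2(C_\ell-C_{\ell-b-2})$. The sum telescopes, giving
\[
\sum_{\ell\ge L}2n_\ell\le4(b+2)h.
\]

\emph{Trapped breakpoints.} Let $X'$ count the pairs $(i,\ell)$ with $\ell\ge L$ and $\alpha_i$ trapped at level $\ell$. Apply Lemma~\ref{lem:gauss} conditionally on $z'$, with $r=\tan\lambda_\ell$ and $s=\tan(2^b\lambda_\ell)$. Since $2^b\lambda_\ell\le\pi/4$, convexity of the tangent gives $r/s\le2^{-b}$ and $\mu s\le\mu2^{b+2-\ell}\le2^{L-\ell}$. Therefore
\[
P(\alpha_i\text{ is trapped at level }\ell)\le2^{1-b}+2^{L-\ell}.
\]
Over the first $\lceil\log h\rceil\le2^b$ levels starting at $L$, these bounds sum to at most $4$. At later levels, \eqref{eq:pair} bounds the probability by $h\mu2^{2-\ell}$, and these bounds sum to at most $1$. Thus $\E X'\le5h$.
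\end{proof}

Lemmas~\ref{lem:algo} and~\ref{lem:mixed} together give the guarantee for the algorithm.

\begin{thm}\label{thm:upper}
Algorithm 1 recovers each $f\in\F(h,k,\theta)$ with probability at least $1-\delta$, and otherwise reports failure. Its expected number of queries is at most $k\log_+\frac1{k\theta}+O(h\log\log h)$, uniformly in $\delta$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound follows from Theorem~\ref{thm:lower}. For the upper bound, run Algorithm~1 with $\delta=1/10$. Stop it if it would exceed the bound that Lemmas~\ref{lem:algo} and~\ref{lem:mixed} give for $X'=50h$. By Markov's inequality this happens with probability at most $1/10$, so the algorithm succeeds with probability at least $4/5$.
\end{proof}

\section{Related work}
The closest work is that of Milli et al.~\cite{milli}. We use their model and their idea of reading off rows from gradient differences along a random path. Their $O(h\log h)$ bound is the one reported in the recent survey~\cite{sok}. With membership queries, Daniely and Granot~\cite{dg} replace linear independence by a general position assumption, and they also run one binary search per unit.

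Earlier lower bounds hide a small bump in the function. Jagielski et al.~\cite{jag} do so to prove that exact extraction can take exponentially many queries. Chen, Klivans and Meka~\cite{ckm} use a three-unit bump to explain why binary search fails on general networks, and they note that exact recovery needs some separation. These bumps are made of linearly dependent units, so they lie outside the class studied here. Hiding random vectors from an oracle algorithm is a standard method in optimization lower bounds; see, for example, Woodworth and Srebro~\cite{ws}. We combine it with a separation of scales to keep independent searches from sharing queries.

Intersecting two linear pieces to locate a breakpoint goes back at least to Eisner and Severance~\cite{es}. It was used for model extraction by Jagielski et al.~\cite{jag} and by Carlini, Jagielski and Mironov~\cite{cjm}. Our contribution on the algorithmic side is the worst-case analysis with both signs present. The proof of Lemma~\ref{lem:gauss} uses the familiar device of rotating between two independent Gaussians, as in Kane~\cite{kane}. The two-coloring step in Lemma~\ref{lem:mixed} is Ore's bound on dominating sets.

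\appendix

\section{Omitted proof for Algorithm 1}\label{app:gauss}
\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $E$ be the event in the statement. Let $Y'$ be an independent copy of $Y$, and put $H_j=(Y_j^2+Y_j'^2)^{1/2}$. Let $E'$ be the event that $E$ holds and some $j$ has both $|Y_j|\le r$ and $H_j>s$. On $E\setminus E'$, the first index $j$ with $|Y_j|\le r$ satisfies $|Y'_j|\le s$. This index depends only on $Y$, so $P(E\setminus E')\le s/\sigma$.

Rotating $(Y,Y')$ by an angle $\psi$ preserves its distribution and every $H_j$. It replaces $Y$ by $Y(\psi)=Y\cos\psi+Y'\sin\psi$. Fix $Y,Y'$, and let $F\subseteq\R/\pi\mathbb Z$ be the set of angles at which the rotated pair satisfies $E'$. Then $P(E')=\E|F|/\pi$.

For each $j$ with $H_j>s$, the set $K_j=\{\psi:|Y_j(\psi)|\le s\}$ is an arc of length $2\arcsin(s/H_j)$. These arcs cover $F$. On $F\cap K_j$ we have $|Y_j(\psi)|\le r$, so convexity of $\arcsin$ on $[0,1]$ gives
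\[
|F\cap K_j|\le2\arcsin(r/H_j)\le\frac rs\,|K_j|.
\]
Choose a minimal subfamily of the arcs that still covers $F$. If three arcs share a point, one of them lies in the union of the other two. So the subfamily covers each point at most twice, and its total length is at most $2\pi$. It follows that $|F|\le2\pi r/s$ and $P(E')\le2r/s$.
\end{proof}

\section{Approximate reconstruction with short weights}\label{app:approx}
\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We may assume $4000h\theta\le1$, so that $N\ge1/(4h\theta)\ge1000$. If the claimed bound fails, then $T\le\frac k3\log(N/1000)-1$. Use the networks of Section~\ref{sec:construct} with $R=1$ and $M=10^4k2^T$. Every entry of every row lies in $[0,1]$ and is an integer multiple of $B^{-k-2}$. Since $\log B=O(k\log N)$, the entries have $O(h^2\log(1/\theta))$ bits.

We first bound the number of networks for which one output can be accurate. Write $\|\cdot\|$ for the $L^2$ norm under the standard Gaussian measure, and let $\nu=\sqrt{k\Delta}$. Let $f_m^0$ be the planar network obtained by deleting the $y$-parts of all rows.

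By \eqref{eq:zeta}, deleting a $y$-part moves the row by at most $\zeta$. It changes the unit's activation with probability at most $\zeta/\pi$. The planar rows have length at most $\sqrt2$, so the unit's gradient changes in norm by at most $\zeta+\sqrt{2\zeta/\pi}\le2\sqrt\zeta$. Summing over the units,
\begin{equation}\label{eq:planar}
\|\nabla f_{m,\omega}-\nabla f_m^0\|\le4k\sqrt\zeta\le\nu/100.
\end{equation}

The wedges $W_{j,i}=\{x:-x_2/x_1\in(t_{j,i-1},t_{j,i})\}$ are disjoint, and each has measure between $\Delta/(2\pi)$ and $\Delta/\pi$. On $\bigcup_jW_{j,m_j}$, the second coordinate of $\nabla f_m^0$ is $\pm1$ and the first has magnitude at most $1+k\Delta$. Almost everywhere else, the second coordinate is $0$ and the first has magnitude at most $k\Delta$. Since $k\Delta\le10^{-3}$, we get $\|\nabla f_m^0\|\le0.9\nu$, and hence $\|\nabla f_{m,\omega}\|\le\nu$. If $m$ and $m'$ differ in $n$ positions, the second coordinate alone gives
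\[
\|\nabla f_m^0-\nabla f_{m'}^0\|^2\ge n\Delta/\pi.
\]

By \eqref{eq:planar}, an output $G$ that is accurate for $f_{m,\omega}$ lies within $0.11\nu$ of $\nabla f_m^0$. If it is accurate for both $m$ and $m'$, then $n\le\pi(0.22)^2k<k/6$. For fixed $\omega$, one output is therefore accurate for at most $2^kN^{k/6}$ values of $m$.

Fix the algorithm's randomness and apply Lemmas~\ref{lem:good} and~\ref{lem:count} with $p=2$. The probability of success over $(m,\omega)$ is at most
\[
\frac{2^T(25N)^{k/2}\cdot2^kN^{k/6}}{N^k}+\frac{k2^T}M
=2^T\Big(\frac{1000}N\Big)^{k/3}+10^{-4}\le\frac12+10^{-4}.
\]
By Lemma~\ref{lem:valid}, however, some fixing of the randomness succeeds with probability at least $\frac23(1-10^{-4})$. This is a contradiction.
\end{proof}

\end{document}
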